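# On the Limits of Optimized Kaczmarz Sampling for Random Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai, Soltanalian and Pelckmans select the row probabilities of the Randomized Kaczmarz Algorithm by a semidefinite program, which maximizes the guaranteed one-step decrease of the mean square error. This note determines how much that optimization can achieve when the $m$ row directions are independent and uniform in $\mathbb R^n$, with $(1+c)n\le m\le n^{2-c}$ for a fixed $c>0$ and $n\to\infty$. With high probability, the relative gain over uniform sampling is of order $n^{-3/10}m^{-1/10}$, and we find its exact constant. In the same range, every distribution that does as well as the uniform one is asymptotically uniform in $\ell_1$. Moreover, an optimal distribution has no zero entry, although it solves an $\ell_1$ minimization problem.

## I. Problem Statement

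Consider a consistent system $Ax=y$, where $A\in\mathbb R^{m\times n}$ has full column rank. Let $B$ be the matrix of its normalized rows $b_i^T$. At each step, the Randomized Kaczmarz Algorithm (RKA) draws an index $i$ from a probability vector $p$ and projects onto the hyperplane of the $i$-th equation. This gives
$$\mathbb E\big(\|x_{k+1}-x\|^2\mid x_k\big)\le(1-t(p))\|x_k-x\|^2,\qquad t(p)=\lambda_{\min}\big(B^T\operatorname{diag}(p)B\big),$$
with equality for the worst $x_k$.

In [2], the probabilities are proportional to the squared row norms, a choice questioned in [3]. In [1], the authors compute $\hat t=\max_p t(p)$ and a maximizer $\hat p$ by semidefinite programming (SDP), and call the resulting method ORKA. They rewrite the SDP as an $\ell_1$ minimization and therefore expect $\hat p$ to be sparse. In [4], the exact mean square error over many steps is studied. In [5], the SDP is extended to more general projection methods.

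We ask how large $\hat t$ is, and whether $\hat p$ is sparse, for the random model used in the experiments of [1].

**Standing assumption.** The $b_i$ are independent and uniform on the unit sphere, $c\in(0,1)$ is fixed, $(1+c)n\le m\le n^{2-c}$, and $n\to\infty$.

Let $u=\mathbf 1/m$ be the uniform distribution, and put
$$\chi=\sqrt{\frac nm},\qquad \mu=\left(\frac{15\pi}{4}\,\frac{\sqrt\chi}{n(1-\chi)}\right)^{2/5}.$$
We prove that, with high probability,
$$\hat t/t(u)=1+\big(\tfrac57+o(1)\big)\mu, \tag{1}$$
that every $p$ with $t(p)\ge t(u)$ is close to $u$, and that all entries of $\hat p$ are positive.

The closest earlier results concern a different SDP, the maximization of $\langle W,X\rangle$ over correlation matrices $X$, for a square random matrix $W$. In [6], its leading order for Gaussian $W$ is obtained from the eigenvectors at the spectral edge. The exponent $2/5$ was predicted for it in [7], [8]. In [9], the first correction to its value and its optimal rank are determined for orthogonally invariant $W$. The exponent, and the idea of spreading a solution over the edge eigenvectors, thus belong to that literature.

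Our problem differs in that the dual solution is confined to a random $n$-dimensional subspace of $\mathbb R^m$, where $n/m$ may tend to zero. An approximate solution cannot be repaired by normalizing its rows, since this leaves the subspace. We replace that step by a stability estimate for all good $p$ simultaneously. To our knowledge, neither (1) nor the two statements about $p$ were known.

Section II derives the stability estimate and (1). Section III treats sparsity. Section IV relates the results to the experiments of [1], and Section V concludes.

## II. Limits of the Optimized RKA

"With high probability" (w.h.p.) means with probability at least $1-n^{-N}$ for every fixed $N$ and all large $n$. All estimates below hold w.h.p., so polynomially many of them may be combined. Constants may depend on $c$. We write $X=\tilde O(a)$ if $\|X\|\le n^\eta a$ w.h.p. for each fixed $\eta>0$. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\bar\xi$ is the mean of the entries of $\xi$.

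The small parameter is $\varepsilon=\mu/\chi$. It satisfies
$$\varepsilon\asymp(m/n^2)^{2/5}\le n^{-2c/5},\qquad n^{-1/2}\asymp\chi\varepsilon^{5/4}=\mu\varepsilon^{1/4}. \tag{2}$$
In particular, $\tilde O(a\varepsilon^\gamma)=o(a)$ for every fixed $\gamma>0$.

We use three standard Gaussian facts:

- For a standard Gaussian vector $g$ and fixed symmetric $S$, $g^TSg=\operatorname{tr}S+\tilde O(\|S\|_F)$.
- All $L^q$ norms, $1\le q<\infty$, of a Gaussian polynomial of fixed degree are comparable.
- The singular values of an $s\times j$ standard Gaussian matrix, $s\ge j$, lie within $\sqrt j+\tau$ of $\sqrt s$ with probability at least $1-2e^{-\tau^2/2}$.

We also need a bound for random compressions. If $S$ is a fixed symmetric $d\times d$ matrix and $Q$ is a uniform $d\times k$ matrix with orthonormal columns, then
$$Q^TSQ=\frac{\operatorname{tr}S}{d}I+\tilde O\left(\frac{\sqrt k\|S\|_F+k\|S\|}{d}\right). \tag{3}$$
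To see this, subtract a multiple of $I$ to make $S$ traceless, and let $v=g/\|g\|$. By Jensen's inequality, the moment generating function of $d\,v^TSv$ is at most that of $g^TSg$. Hence $d|v^TSv|\le C(\sqrt\tau\|S\|_F+\tau\|S\|)$ with probability at least $1-2e^{-\tau}$. Take $\tau=kn^\eta$ and a union bound over a $1/4$-net of size $9^k$.

### A. Reduction to the spectral edge

Write $b_i=g_i/\|g_i\|$, where the $g_i^T$ are the rows of a standard Gaussian matrix $G$. By (2), $\|g_i\|^2=n(1+o(\mu))$ for all $i$. Thus, uniformly in $p$,
$$n\,t(p)=(1+o(\mu))\,\lambda_{\min}\big(G^T\operatorname{diag}(p)G\big). \tag{4}$$

Let $G/\sqrt m=U\Lambda^{1/2}V^T$ be a singular value decomposition, with $\lambda_1\le\dots\le\lambda_n$. The $m\times n$ matrix $U$ is uniform and independent of $(\Lambda,V)$. Put
$$\lambda_\pm=(1\pm\chi)^2,\qquad e_j=1-\lambda_-/\lambda_j,\qquad E=\operatorname{diag}(e_j).$$
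Call $\xi\in\mathbb R^m$ *feasible* if
$$\xi\ge-\mathbf 1,\qquad E+U^T\operatorname{diag}(\xi)U\succeq0. \tag{5}$$
For $\delta<1$, the inequality $G^T\operatorname{diag}(p)G\succeq\frac{\lambda_-}{1-\delta}I$ holds exactly when $\xi=m(1-\delta)p-\mathbf 1$ is feasible. Consequently,
$$n\hat t=(1+o(\mu))\frac{\lambda_-}{1-\Delta},\qquad \Delta=\max\{-\bar\xi:\ \xi\text{ feasible}\}. \tag{6}$$

Let $\gamma_j$ be the $(j-1)/n$ quantile of the Marchenko–Pastur density
$$\rho(\lambda)=\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi\chi^2\lambda}.$$
For $(1+c)n\le m\le n^2$, the rigidity theorem [10, Theorem 2.10] gives $\lambda_j=\gamma_j+\tilde O(\chi n^{-2/3})$ for all $j$. This error is $o(\mu)$. Hence
$$e_1=o(\mu),\qquad n\,t(u)=\lambda_-(1+o(\mu)),\qquad e_j\asymp\chi(j/n)^{2/3}\quad(j\ge\sqrt m). \tag{7}$$

In the variable $e=1-\lambda_-/\lambda$, for $e=o(\chi)$, the measure $n\rho\,d\lambda$ has density asymptotic to
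$$\frac{n(1-\chi)}{\pi\chi^{3/2}}\sqrt e=\frac{15}{4\chi\mu^{5/2}}\sqrt e.$$
The positive part $F=(\mu I-E)_+$ therefore has rank of order $1/(\chi\mu)\asymp n\varepsilon^{3/2}$, and integration gives
$$\operatorname{tr}F\sim1/\chi,\qquad\|F\|_F^2\sim\tfrac47\varepsilon,\qquad\|F\|\sim\mu. \tag{8}$$

We split the indices after $\ell=\lceil n\varepsilon^{6/5}\rceil$, which exceeds both $\sqrt m$ and the rank of $F$. Write $U=[U_1,U_2]$ and $E=E_1\oplus D^{-1}$, and regard $F$ as an $\ell\times\ell$ matrix. Let $d=m-\ell$. From (2), (7) and $\int\frac{\lambda}{\lambda-\lambda_-}\rho\,d\lambda=1/\chi$, we obtain
$$\chi_1:=\frac{\operatorname{tr}D}{d}\sim\chi,\quad \chi_2:=\frac{\operatorname{tr}D^2}{d}\asymp\varepsilon^{-2/5},\quad\|D\|\asymp\frac{\varepsilon^{-4/5}}{\chi},\quad\frac{\|D\|_F}{d}\asymp\chi^2\varepsilon^{21/20}. \tag{9}$$
For the rest of this section we condition on a $\Lambda$ satisfying these spectral estimates.

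### B. A distribution that attains the gain

After enlarging the probability space, write $U_1=ZR^{-1}$, where $Z$ has rows $z_i^T/\sqrt m$ with independent $z_i\sim N(0,I_\ell)$, and
$$R=(Z^TZ)^{1/2}=I+O(\chi\varepsilon^{3/5}).$$
Given $Z$, the matrix $U_2$ is uniform in the range of $\Pi=I-U_1U_1^T$. Define
$$\theta_i=\tfrac12(z_i^TFz_i-\operatorname{tr}F),\qquad\Theta=\operatorname{diag}(\theta),\qquad\sigma^2=\mathbb E\theta_i^2=\tfrac12\|F\|_F^2\sim\tfrac27\varepsilon.$$
Then $\Theta=\tilde O(\varepsilon^{1/2})$ and $\bar\theta=\tilde O(\sqrt{\varepsilon/m})=o(\mu)$.

Gaussian integration by parts gives
$$\mathbb E\,\theta_iz_iz_i^T=F,\qquad\mathbb E\,\theta_i^2z_iz_i^T=\sigma^2I+2F^2.$$
For $a=1,2$, the matrix $\theta_i^az_iz_i^T$ is $\tilde O(\varepsilon^{a/2}\ell)$, and the mean of its square has norm $O(\varepsilon^a\ell)$. Truncation at $n^\eta\varepsilon^{a/2}\ell$ changes its mean by less than any power of $1/n$. The matrix Bernstein inequality [11] then shows that $Z^T\Theta^aZ$ is within $\tilde O(\varepsilon^{a/2}\sqrt{\ell/m})=\tilde O(\chi\varepsilon^{a/2+3/5})$ of its mean. It follows that
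$$U_1^T\Theta U_1=F+o(\mu),\qquad U_1^T\Theta\Pi\Theta U_1=\sigma^2I+o(\varepsilon). \tag{10}$$

Let $K=U_2DU_2^T$. By (3) and (9), its compression to the column space of $\Pi\Theta U_1$ is $\chi_1I+\tilde O(\chi\varepsilon^{2/5})$. Together with (10), this gives
$$U_1^T\Theta K\Theta U_1=\tfrac27\mu I+o(\mu). \tag{11}$$

Next we bound $U_2^T\Theta U_2$. Write it as $\tau I+N$, where $\tau=\operatorname{tr}(\Pi\Theta)/d=o(\mu)$. Divide the indices above $\ell$ into blocks $(2^a\ell,2^{a+1}\ell]$, and let $s_a=2^a\ell/n\le1$. For $a\le b$, (3) bounds the $(a,b)$ block of $N$ by $\tilde O(\varepsilon^{1/2}\chi s_b^{1/2})$. By (7), the same block of $D^{1/2}ND^{1/2}$ is
$$\tilde O\big(\varepsilon^{1/2}s_b^{1/6}s_a^{-1/3}\big)=\tilde O(\varepsilon^{1/10}).$$
There are $O(\log^2n)$ such blocks, so $D^{1/2}ND^{1/2}=o(1)$.

Now take $\xi=\theta-\delta\mathbf 1$ with $\delta=(\frac57-\eta)\mu$, for a small fixed $\eta>0$. Then $\xi\ge-\mathbf 1$. Since $\mu\|D\|=o(1)$, the lower diagonal block of the matrix in (5) is at least $(1-o(1))D^{-1}$. Since $E_1+F\succeq\mu I$, the upper diagonal block is at least $(\mu-\delta-o(\mu))I$. By (11), the Schur complement is at least $(\eta-o(1))\mu I$. Thus $\xi$ is feasible, and
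$$\Delta\ge(\tfrac57-o(1))\mu. \tag{12}$$

### C. Every good distribution is nearly uniform

We next show that, simultaneously for all feasible $\xi$ with $\bar\xi\le\mu$,
$$\|\xi\|_1/m=\tilde O(\varepsilon^{5/24}). \tag{13}$$
The reason is that the lowest eigenvalues lie too close together to absorb a larger perturbation.

We start with a small-ball estimate.

> $(\ast)$ If $s\ge25j$ and $s$ is large, then with probability at least $1-e^{-sj/64}$, an $s\times j$ standard Gaussian matrix has at least $j/2$ singular values that are at least $\sqrt s/2$.

Indeed, the function $\big(\sum_i(\frac34\sqrt s-\sigma_i)_+^2\big)^{1/2}$ of the singular values is 1-Lipschitz in the matrix and has median zero. On the exceptional event it is at least $\sqrt{sj/32}$. Gaussian concentration gives $(\ast)$.

Fix $0<\eta<c/2$ and let $k=\lceil n^\eta\sqrt m\rceil$. Realize the span of the first $27k$ columns of $U$ as the column span of a standard Gaussian matrix $[P,Q]$, where $P$ has $2k$ columns and $Q$ has $25k$. Let $\zeta_s^*$ denote the $s$-th largest absolute entry of $\zeta\in\mathbb R^m$.

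Fix $\zeta$ and $s\ge50k$. Apply $(\ast)$ to the $s$ rows of $P$ on which $|\zeta_i|$ is largest. It shows that $\operatorname{diag}(\zeta)P$ has $k$ singular values that are at least $\zeta_s^*\sqrt s/2$. Given $P$, apply $(\ast)$ again, to $Q^T$ times the corresponding $k$ left singular vectors. With failure probability at most $2e^{-k^2/3}$, we get
$$\|Q^T\operatorname{diag}(\zeta)P\|_*\ge\tfrac12k^{3/2}\sqrt s\,\zeta_s^*.$$
A grid of mesh $m^{-4}$ in $[-1,2m]^m$ has $e^{O(m\log m)}=e^{o(k^2)}$ points, and rounding to it changes each side by $o(1)$. A union bound and summation over $s$ give, for all $\zeta$ in this cube,
$$\sum_{s>50k}\zeta_s^*\le4\sqrt m\,k^{-3/2}\big(\|Q^T\operatorname{diag}(\zeta)P\|_*+1\big). \tag{14}$$

Let $\xi$ be feasible with $\bar\xi\le\mu$. Put $e=e_{27k}\asymp\chi(k/n)^{2/3}$, so that $\mu\le e=o(1)$, and take $\zeta=\xi+e\mathbf 1$. This vector lies in the cube, and (5) implies
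$$[P,Q]^T\operatorname{diag}(\zeta)[P,Q]\succeq0.$$
The trace norm of an off-diagonal block of a positive semidefinite matrix is at most the trace of that matrix. The rows of $[P,Q]$ have squared norms $27k+O(\sqrt k\log n)$. Therefore
$$\|Q^T\operatorname{diag}(\zeta)P\|_*\le54kme+C\sqrt k\,(\log n)\|\zeta\|_1.$$
Since $\zeta\ge-\mathbf 1$, we also have $\|\zeta\|_1\le m\bar\zeta+100k+2\sum_{s>50k}\zeta_s^*$. Substituting (14) gives
$$\|\zeta\|_1\le C\big(k+me\sqrt{m/k}\big)+Cn^{-\eta}(\log n)\|\zeta\|_1.$$
The last term is absorbed on the left. Hence $\|\xi\|_1/m=O((k/n)^{1/6})=O(n^{\eta/6}\varepsilon^{5/24})$, which proves (13).

If $t(p)\ge t(u)$, then $\xi=m(1+\mu)p-\mathbf 1$ is feasible by (4) and (7). This yields the first result.

**Theorem 1.** *Under the standing assumption, for each fixed $\eta>0$, w.h.p. every probability vector $p$ with $t(p)\ge t(u)$ satisfies*
$$\|p-u\|_1\le n^\eta\,(m/n^2)^{1/12}.$$

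### D. No distribution gains more

We test (5) against a matrix $Y$ for which the rows of $UY$ have nearly equal norms. Let $\chi_0=1/\operatorname{tr}F$, $F_0=\chi_0F$ and $\kappa=\chi_0/\chi_1\sim1$. Define
$$Y=\begin{pmatrix}Y_1\\Y_2\end{pmatrix},\qquad Y_1=RF_0^{1/2},\qquad Y_2=-\kappa DU_2^T\Theta U_1Y_1.$$
By (8), $\operatorname{tr}(F_0E_1)=\mu-\chi_0\|F\|_F^2\sim\frac37\mu$. The factor $R$ changes this by $O(\|E_1\|\|R-I\|)=o(\mu)$. By (11), the contribution of $Y_2$ is $(\frac27+o(1))\mu$. Thus
$$\operatorname{tr}(Y^TEY)=(\tfrac57+o(1))\mu. \tag{15}$$

Write $T=UY=ZF_0^{1/2}-KH$, where $H=\kappa\Pi\Theta U_1Y_1$ depends only on $Z$. By (8) and (10),
$$\|Y_1\|=O(\chi\varepsilon^{1/2}),\qquad\|H\|=O(\mu),\qquad\|H\|_F=O(\varepsilon^{1/2}).$$

Fix $i$, let $\mathbf 1_i$ be the $i$-th coordinate vector, and put $f=\Pi\mathbf 1_i$. Then $\|f\|^2=1-O(\ell/m)$. Given $Z$, rotation invariance lets us write
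$$Kf=\alpha f+\beta v,$$
where $v$ is a uniform unit vector in $\operatorname{range}(\Pi)\cap f^\perp$, independent of $(\alpha,\beta)$. Applying (3) with $k=1$ to $K$ and $K^2$, and using (9), gives
$$\alpha=\chi_1+\tilde O(\chi\mu),\qquad\beta^2=\chi_2-\chi_1^2+\tilde O(\chi\varepsilon^{1/4}).$$
The $i$-th row of $T$, written as a column, satisfies $\sqrt m\,T_i=w-\beta\sqrt m\,H^Tv$, where
$$w=(1-\alpha\kappa\theta_i)F_0^{1/2}z_i+\alpha\kappa\sqrt m\,Y_1^T(U_1^T\Theta U_1)U_1^T\mathbf 1_i.$$
We estimate the three terms of its squared norm.

1. The second summand of $w$ is $O(\chi^2\varepsilon^{1/2}\mu\sqrt\ell)=O(\mu\varepsilon^{-3/20})$. Also $\alpha\kappa=\chi_0+\tilde O(\chi\mu)$ and $z_i^TF_0z_i=1+2\chi_0\theta_i$. Since $(1-s)^2(1+2s)=1-3s^2+2s^3$ and $(\chi_0\theta_i)^2=\tilde O(\mu)$, we get $\|w\|^2=1+\tilde O(\mu\varepsilon^{-3/20})$.

2. By the independence of $v$, the cross term is $\tilde O(\sqrt{\chi_2}\,\|H\|)=\tilde O(\mu\varepsilon^{-1/5})$.

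3. By (3), $m\|H^Tv\|^2=\frac m{d-1}\|H\|_F^2+\tilde O(\mu\varepsilon^{1/2})$. Multiplying by $\beta^2$ gives $c_0+\tilde O(\mu)$, where
$$c_0=(\chi_2-\chi_1^2)\tfrac m{d-1}\|H\|_F^2=O(\varepsilon^{3/5})$$
does not depend on $i$.

Hence $m\|T_i\|^2=1+c_0+\tilde O(\mu\varepsilon^{-1/5})$ for all $i$. This error bound exceeds the gain we want to measure, which is why (13) is needed. Let $\xi$ attain $\Delta$. By (12), the estimate (13) applies to it. From (5) and (15),
$$0\le\operatorname{tr}(Y^TEY)+\sum_i\xi_i\|T_i\|^2=(\tfrac57+o(1))\mu-(1+c_0)\Delta+\tilde O\big(\mu\varepsilon^{5/24-1/5}\big).$$
As $5/24>1/5$, we obtain $\Delta\le(\frac57+o(1))\mu$. Combining this with (6), (7) and (12) proves the following theorem, and with it (1).

**Theorem 2.** *Under the standing assumption, w.h.p.*
$$t(u)=\frac{(1-\chi)^2}{n}\big(1+o(\mu)\big),\qquad\hat t=\frac{(1-\chi)^2}{n}\Big(1+\big(\tfrac57+o(1)\big)\mu\Big).$$

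**Remark 1.** The distribution proportional to $\mathbf 1+\xi$ from Section II-B attains an arbitrarily large fixed fraction of the optimal gain. It can be generated from $B$ with one singular value decomposition, after drawing the norms $\|g_i\|$ and the matrix $R$ independently. No SDP has to be solved. ∎

## III. Further Discussions: Sparsity

Theorem 1 shows that the fraction of zeros in $\hat p$ tends to zero. We now show that there are none, using the dual problem
$$\hat t=\min_{X\succeq0,\ \operatorname{tr}X=1}\ \max_i\ b_i^TXb_i. \tag{16}$$

### A. The dual solution is almost surely unique

The argument is in the spirit of the genericity results of [12]. Let $\hat p$ be optimal with support $S$, and put $q=\hat p_S/\hat t$ and $M=B_S^T\operatorname{diag}(q)B_S-I\succeq0$. Every minimizer $X$ of (16) satisfies
$$1=\operatorname{tr}X\le\sum_{i\in S}q_i\,b_i^TXb_i\le1.$$
So $MX=0$ and $b_i^TXb_i=\hat t$ on $S$. The difference $X'$ of two minimizers is therefore orthogonal to each $b_ib_i^T$ with $i\in S$. Since $MX'=0$, it is also normal at $M$ to the manifold of symmetric matrices having the rank of $M$.

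Consider the map $(B_S,q)\mapsto B_S^T\operatorname{diag}(q)B_S-I$, for spanning unit rows and positive $q$. It is a submersion, because $W=\operatorname{diag}(q)^{1/2}B_S$ ranges diffeomorphically over an open set of matrices of full column rank, where $W\mapsto W^TW$ is a submersion. By the parametric transversality theorem [13], for almost every $B_S$ the map in $q$ alone is transversal to every fixed-rank manifold. This forces $X'=0$. There are finitely many $S$, so (16) almost surely has a unique minimizer $\hat X$.

### B. The dual solution is spread out

We claim that
$$\|\hat X\|_F=\tilde O(\chi\varepsilon^{1/10}). \tag{17}$$
By Theorem 2, for all $i$,
$$g_i^T\hat Xg_i\le\lambda_-(1+\mu). \tag{18}$$
The average of these numbers is at least $\lambda_1\ge\lambda_-(1-\mu)$. Writing $X=V^T\hat XV$, we deduce that
$$\frac1m\sum_i\big|g_i^T\hat Xg_i-\lambda_-(1+\mu)\big|\le2\mu,\qquad\sum_j(\lambda_j-\lambda_1)X_{jj}\le2\mu. \tag{19}$$
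Split matrices into blocks after index $\ell$, as before. By (7) and (19), the lower diagonal block of $X$ has trace $O(\varepsilon^{1/5})$.

Realize $U$ through a QR factorization $\Gamma/\sqrt m=UR_0$, where $\Gamma$ is standard Gaussian with rows $h_i^T$. Then $GV=\Gamma J$, where $J=R_0^{-1}\Lambda^{1/2}$ is upper triangular and $\|J\|,\|J^{-1}\|=O(1)$. The matrix $\tilde X=JXJ^T$ satisfies $h_i^T\tilde Xh_i=g_i^T\hat Xg_i$. By triangularity, it belongs to the deterministic set
$$\mathcal K=\{S\succeq0:\ \operatorname{tr}S\le C,\ \operatorname{tr}S_{22}\le C\varepsilon^{1/5}\}.$$

As in [14], we pair the rows to remove the mean. Let $m'=\lfloor m/2\rfloor$ and
$$N_i=h_{2i-1}h_{2i-1}^T-h_{2i}h_{2i}^T,\qquad\bar N=\frac1{m'}\sum_iN_i,\qquad\Phi(S)=\frac1{m'}\sum_i|\langle S,N_i\rangle|.$$
By (19), $\Phi(\tilde X)=O(\mu)$. For fixed $S$, the variable $\langle S,N_i\rangle$ has variance $4\|S\|_F^2$, so $\mathbb E\Phi(S)\asymp\|S\|_F$.

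The $N_i$ are symmetrically distributed. Symmetrization and contraction [15, Lemma 6.3 and Theorem 4.12] therefore give, for each $q\ge1$,
$$\Big\|\sup_{\mathcal K}|\Phi-\mathbb E\Phi|\Big\|_{L^q}\le4\Big\|\sup_{S\in\mathcal K}|\langle S,\bar N\rangle|\Big\|_{L^q}.$$
For $S\in\mathcal K$ we have $\|S_{12}\|_*\le(\operatorname{tr}S_{11}\operatorname{tr}S_{22})^{1/2}=O(\varepsilon^{1/10})$, and hence
$$|\langle S,\bar N\rangle|\le C\|\bar N_{11}\|+C'\varepsilon^{1/10}\|\bar N\|.$$
The Gaussian singular value bounds give $\|\bar N_{11}\|=O(\chi\varepsilon^{3/5})$ and $\|\bar N\|=O(\chi)$ in every fixed $L^q$. By Markov's inequality, $\sup_{\mathcal K}|\Phi-\mathbb E\Phi|=\tilde O(\chi\varepsilon^{1/10})$. Evaluating at $\tilde X$, and using $\|\hat X\|_F\asymp\|\tilde X\|_F$, proves (17).

### C. No row can be left out

Let $\hat X^{(i)}$ solve (16) with row $i$ deleted. It is independent of $g_i$ and has trace one. It also obeys (17), applied with $m-1$ rows and $c/2$ in place of $c$. Thus, for all $i$,
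$$g_i^T\hat X^{(i)}g_i=1+\tilde O(\chi\varepsilon^{1/10})=1+o(\chi).$$
Suppose that some optimal $\hat p$ has $\hat p_i=0$. Deleting row $i$ then leaves $\hat t$ unchanged, so uniqueness gives $\hat X^{(i)}=\hat X$. By (18),
$$g_i^T\hat X^{(i)}g_i\le(1-\chi)^2(1+\mu)\le1-\chi,$$
which is a contradiction. We have shown the following.

**Theorem 3.** *Under the standing assumption, w.h.p. every maximizer $\hat p$ of $t(p)$ has $\hat p_i>0$ for all $i=1,\dots,m$.*

**Remark 2.** The exponent 2 in the condition $m\le n^{2-c}$ cannot be increased in Theorem 3. The matrices $b_ib_i^T$ lie in an affine space of dimension $n(n+1)/2-1$. By Carathéodory's theorem, some maximizer has at most $n(n+1)/2$ nonzero entries. ∎

## IV. Relation to the Experiments

We report no new simulations. The experiment in [1] uses $m=200$ and $n=20$, and finds 68 zeros in $\hat p$. There $m/n^2=1/2$ and $\varepsilon\approx2.4$, so the parameter that governs our expansion is not small.

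If the same experiment is enlarged with $m=10n$, Theorem 3 shows that the zeros eventually disappear. Theorem 2 gives
$$\hat t/t(u)=1+(1.77\ldots+o(1))\,n^{-2/5}.$$
The baseline in [1] samples according to randomly rescaled row norms. To first order, the whole improvement of $t(p)$ over that baseline is therefore obtained by sampling the rows uniformly.

## V. Conclusion

For uniformly random row directions with $(1+c)n\le m\le n^{2-c}$, the largest possible relative improvement of the one-step guarantee over uniform sampling is $(\frac57+o(1))\mu$. The optimal distribution is nearly uniform in $\ell_1$ and uses every row. These results concern the criterion $t(p)$ of [1] and do not identify the best mean square rate over many steps. The ranges $m/n\to1$ and $m=n^{2-o(1)}$ are not covered.
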